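\documentclass[aps,pra,11pt,tightenlines,notitlepage,onecolumn,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\expect}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Dimension-free estimation of nonlinear functionals from independent samples:\\
a converse to the Ziv-Zakai bound for log-concave priors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that a probability density is drawn from a prior that is log-concave with respect to mixing, and that $n$ independent samples are observed. I prove that, for every square-integrable functional, the minimum mean-square error is at most $C\ln(n+1)$ times Tsang's Ziv-Zakai-type bound, optimized over its transport maps. The constant $C$ is universal, even in infinite dimensions, and the logarithm disappears if the densities are bounded above and away from zero. Under the same priors, every functional that is 1-Lipschitz in total variation has error at most $6/n$. For log-concave priors on quantum states of any finite dimension, the recently proved Kannan-Lov\'asz-Simonovits inequality leads to the bound $C\ln(n+1)/n$ for every functional that is 1-Lipschitz in trace distance.
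\end{abstract}

\maketitle

\section{Introduction}

Ziv-Zakai bounds turn the difficulty of testing two simple hypotheses into a limit on Bayesian estimation \cite{zz,bell97}. Tsang extended them to arbitrary functionals on arbitrary parameter spaces by pairing the hypotheses through a transport map, with infinite-dimensional models as one motivation \cite{tsang}. This raises the question of whether the best map comes anywhere near the true error. For the earlier Ziv-Zakai bounds, conditions for equality and the low-noise and high-noise limits are known \cite{bell97,jeong}. In minimax theory, two-point tests determine the risk of a \emph{linear} functional on a convex model, by results of Donoho and Liu \cite{dl}, Juditsky and Nemirovski \cite{jn}, and Polyanskiy and Wu \cite{pw}. For nonlinear functionals they fail badly. The distance to uniformity on $d$ letters requires order $d/\ln d$ samples in the worst case \cite{vv}, although the two-point bound does not grow with $d$.

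This paper shows that, for independent samples, such a failure is impossible once convexity of the model is replaced by its Bayesian counterpart, log-concavity of the prior. The optimized bound of Ref.~\cite{tsang} then gives the mean-square error of \emph{every} square-integrable functional to within a factor $C\ln(n+1)$, whatever the dimension. The method also shows that, under these priors, all Lipschitz properties of a distribution or a quantum state can be estimated from a number of samples that does not depend on the dimension.

With additive Gaussian noise, a log-concave prior gives a strongly log-concave posterior, and upper bounds on the error follow from the Brascamp-Lieb inequality \cite{bl}; see Ref.~\cite{lz} for recent work on that channel. The likelihood of $n$ samples, however, is curved in at most $n$ directions, so that argument is unavailable here. I instead put a curved metric on a space of polynomial estimators and apply the matrix-valued theory of Raufi \cite{raufi} and Cordero-Erausquin \cite{ce}.

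\section{Main results}

Let $\mu$ be a probability measure on a standard Borel space, and let $\Theta\subset L^1(\mu)$ be the set of all probability densities. The hidden density $X$ has prior $\pi$. Given $X=\theta$, the observation $Y\sim P_\theta$ consists of $n\ge1$ independent samples from $\theta$. Any restriction on the model is expressed through the support of $\pi$. The prior is \emph{log-concave} if
\begin{align}
\pi\big((1-s)A+sA'\big)\ge\pi(A)^{1-s}\pi(A')^s
\label{lc}
\end{align}
for all compact $A,A'\subset\Theta$ and $0<s<1$. This property is preserved by continuous affine maps, products, and conditioning on closed convex sets. In finite dimensions it means having a log-concave density on an affine subspace \cite{borell}. The uniform measure on any finite-dimensional convex model is an example.

Write $\norm{\cdot}$ for the root-mean-square of a random variable, and $C$ for universal constants that may differ between occurrences. For a Borel function $\beta:\Theta\to\mathbb R$ with $\norm{\beta(X)}<\infty$, the minimum error is
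\begin{align}
\mathsf E\equiv\mmse(\beta(X)|Y)\equiv\inf_{\check\beta}\norm{\check\beta(Y)-\beta(X)}^2 .
\end{align}

Let $\Pi(\theta,\phi)$ be the minimum error probability for testing $P_\theta$ against $P_\phi$ with equal weights. In the terminology of Ref.~\cite{tsang}, a \emph{flock} at level $t$ consists of a Borel map $T:\Phi\to\Phi'$ between Borel subsets of $\Theta$ and a measure $\pi_t$ on $\Phi$, such that $\pi_tT^{-1}=\pi$ on $\Phi'$ and $\beta\circ T\ge\beta+t$ holds $\pi_t$-almost everywhere. Put
\begin{align}
G(t)&\equiv\sup_{\text{flocks}}2\int_\Phi\Pi(\theta,T(\theta))\,d(\pi\wedge\pi_t)(\theta),
&
\mathsf Z&\equiv\frac12\int_0^\infty tG(t)\,dt,
\label{Z}
\end{align}
where $\wedge$ is the minimum of two measures. The function $G$ is nonincreasing, so valley filling has no effect. Tsang's argument gives $\Pr(|\check\beta-\beta|\ge t/2)\ge G(t)$ and hence $\mathsf E\ge\mathsf Z$. This is the optimized form of the bound $\mathsf Z_2$ in Ref.~\cite{tsang}.

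A third quantity connects $\mathsf E$ and $\mathsf Z$. Let $H(\theta,\phi)^2\equiv\int(\sqrt\theta-\sqrt\phi)^2d\mu$, which is at most $\norm{\theta-\phi}_1$. Call a Borel function $h:\Theta\to[0,\infty]$ \emph{admissible} if
\begin{align}
|\beta(\theta)-\beta(\phi)|\le h(\theta)+h(\phi)
\quad\text{whenever } H(\theta,\phi)<n^{-1/2},
\label{adm}
\end{align}
and define
\begin{align}
\mathsf M\equiv\inf\{\norm{h(X)}^2:h\text{ admissible}\}.
\end{align}
This is a mean-square version of the Hellinger modulus of continuity \cite{dl}. Condition~(\ref{adm}) is a single-scale version of Haj\l{}asz's definition of a gradient \cite{hajlasz}.

\begin{theorem}
\label{main}
For every log-concave prior on $\Theta$, every square-integrable $\beta$, and every $n\ge1$,
\begin{align}
\frac{\mathsf M}{342}\le\mathsf Z\le\mathsf E\le C\ln(n+1)\,\mathsf M .
\label{sandwich}
\end{align}
In particular, $\mathsf E\le C\ln(n+1)\,\mathsf Z$. If $a\le X\le b$ holds $\mu$-almost everywhere with probability one, for constants $0<a\le b$, then $\ln(n+1)$ may be replaced by $1+\ln(b/a)$.
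\end{theorem}

The proof takes five lemmas. The first constructs the flocks by greedy matching.

\begin{lemma}
\label{flock}
If $\pi$ has no atoms, then $\mathsf M\le342\,\mathsf Z$.
\end{lemma}

\begin{proof}
If $H(\theta,\phi)^2<1/n$, the Hellinger affinity of $P_\theta$ and $P_\phi$ is at least $(1-1/(2n))^n\ge1/2$. Their total variation distance is then at most $\sqrt3/2$, so $\Pi(\theta,\phi)\ge1/16$.

Fix $t>0$ and consider the set of pairs
\begin{align}
\{(\theta,\phi):H(\theta,\phi)<n^{-1/2},\ \beta(\phi)>\beta(\theta)+t\}.
\label{pairs}
\end{align}
It is open for the separable metric $H(\theta,\phi)+|\beta(\theta)-\beta(\phi)|$, so it is a countable union of Borel rectangles $U_j\times U_j'$. Necessarily $U_j\cap U_j'=\emptyset$. For $j=1,2,\dots$ in turn, delete from $U_j$ and $U_j'$ all points chosen earlier. From the two remainders choose Borel subsets $A_j$ and $A_j'$ of equal measure, one of which is the whole remainder. This is possible because $\pi$ has no atoms. Every pair in Eq.~(\ref{pairs}) then has a member in $S_t\equiv\bigcup_j(A_j\cup A_j')$.

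Whenever $\pi(A_j)>0$, the absence of atoms provides a Borel map $A_j\to A_j'$ that carries $\pi|_{A_j}$ to $\pi|_{A_j'}$. These maps together form a flock with $\pi_t=\pi|_\Phi$ and $\pi(\Phi)=\pi(S_t)/2$. Hence $\pi(S_t)\le16G(t)$.

Set $h(\theta)\equiv\sup\{2^{k+1}:k\in\mathbb Z,\ \theta\in S_{2^k}\}$, with $\sup\emptyset=0$. If $H(\theta,\phi)<n^{-1/2}$ and $2^k<|\beta(\theta)-\beta(\phi)|\le2^{k+1}$, one of the two points lies in $S_{2^k}$. Thus $h$ is admissible. Since $G$ is nonincreasing,
\begin{align}
\norm{h(X)}^2&\le64\sum_k4^kG(2^k),
&
\mathsf Z&\ge\frac3{16}\sum_k4^kG(2^k),
\end{align}
which proves the lemma.
\end{proof}

The next lemma is Cordero-Erausquin's matrix-valued Brascamp-Lieb inequality \cite[Theorem~4]{ce} for a special weight. I need it on a box rather than on the whole space, so I include the adapted proof. Write $|F|_K^2\equiv F^\top KF$.

\begin{lemma}
\label{mbl}
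Let $\Omega=\prod_{i=1}^d(a_i,b_i)$ be bounded, and let $V$ be smooth and convex on $\overline\Omega$. Let $K_i$ be smooth positive-definite matrix functions on $[a_i,b_i]$ with
\begin{align}
K_i'K_i^{-1}K_i'-K_i''\ge K_i/w_i
\label{curv}
\end{align}
for positive continuous functions $w_i$. Put $K(\lambda)\equiv e^{-V(\lambda)}\bigotimes_iK_i(\lambda_i)$. Every Lipschitz vector-valued function $F$ then satisfies
\begin{align}
\min_{c\ \mathrm{constant}}\int_\Omega|F-c|_K^2\,d\lambda
\le\int_\Omega\sum_iw_i(\lambda_i)|\partial_iF|_K^2\,d\lambda .
\label{mbleq}
\end{align}
\end{lemma}

\begin{proof}
Use the inner product $\ip F{\tilde F}\equiv\int F^\top K\tilde F\,d\lambda$. The adjoint of $\partial_i$ is $-D_i$, where $D_i\equiv\partial_i-\partial_iV+K_i^{-1}K_i'$ and the last term acts on the $i$th factor. For smooth compactly supported $u_i$, two integrations by parts give
\begin{align}
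\sum_{i,j}\ip{D_iu_i}{D_ju_j}
=\sum_{i,j}\ip{\partial_ju_i}{\partial_iu_j}
+\sum_{i,j}\ip{(\partial_i\partial_jV)u_i}{u_j}
-\sum_i\ip{(K_i^{-1}K_i')'u_i}{u_i}.
\end{align}
The second sum is nonnegative. By Eq.~(\ref{curv}), the last term, with its sign, is at least $\sum_i\ip{u_i/w_i}{u_i}$.

Take $u_i=s_i\partial_iu$, where $s_i\equiv(\lambda_i-a_i)^2(b_i-\lambda_i)^2$ and $u$ is smooth and compactly supported. The first sum is then nonnegative too: its diagonal terms are squares, and the others equal $\int s_is_j|\partial_i\partial_ju|_K^2$. Write $\mathcal Lu\equiv\sum_iD_i(s_i\partial_iu)$, and let $I_F$ be the right-hand side of Eq.~(\ref{mbleq}). The Cauchy-Schwarz inequality gives
\begin{align}
\ip F{\mathcal Lu}^2=\Big(\sum_i\ip{\partial_iF}{u_i}\Big)^2\le I_F\ip{\mathcal Lu}{\mathcal Lu}.
\end{align}

It remains to show that a square-integrable $F_0$ orthogonal to every $\mathcal Lu$ is constant. Such an $F_0$ solves the elliptic system $\mathcal LF_0=0$ and is therefore smooth. For a scalar cutoff $\chi$, integration by parts yields
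\begin{align}
\int\sum_is_i|\partial_i(\chi F_0)|_K^2=\int\sum_is_i(\partial_i\chi)^2|F_0|_K^2 .
\end{align}
Because $\int s_i^{-1/2}d\lambda_i$ diverges at both endpoints, there are cutoffs that equal one on any given compact set and have $\sum_is_i(\partial_i\chi)^2$ uniformly as small as desired. Hence $\nabla F_0=0$.
\end{proof}

The central step is the following reverse Cram\'er-Rao inequality for Poisson counts.

\begin{lemma}
\label{poisson}
Let $\Lambda$ have a log-concave density on a bounded open box $\Omega$ with $\overline\Omega\subset(0,\infty)^d$. Given $\Lambda$, let $N_1,\dots,N_d$ be independent Poisson variables with means $\Lambda_i$. Let $v_i$ be smooth on $(0,\infty)$, with $v_i(\lambda)\ge\lambda$ and $v_i''<0$. For every Lipschitz $\varphi:\Omega\to\mathbb R$,
\begin{align}
\mmse(\varphi(\Lambda)|N)&\le\expect\sum_iw_i(\Lambda_i)[\partial_i\varphi(\Lambda)]^2,
&
w_i&\equiv v_i+\frac{(v_i')^2}{|v_i''|}.
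\label{poissoneq}
\end{align}
\end{lemma}

\begin{proof}
Since $\varphi$, $\nabla\varphi$, and $w_i$ are bounded on $\Omega$, both sides are continuous in the $L^1$ norm of the density. After convolving with a narrow Gaussian and conditioning on $\Omega$, I may assume that the density is $e^{-V}$ with $V$ as in Lemma~\ref{mbl}.

Split each $N_i$ uniformly at random into $J$ parts. Given $\Lambda=\lambda$, the parts $N_{ij}$ are independent Poisson variables with means $\lambda_i/J$. The extra randomness does not change the minimum error.

Consider one part and drop the index $i$. The affine function $c_0+c_1N_{ij}$ has mean $f\equiv c_0+c_1\lambda/J$ and second moment $f^2+c_1^2\lambda/J$. The second moment is at most the quadratic form
\begin{align}
c^\top Q(\lambda)c\equiv f^2+\frac{v(\lambda)}{J}c_1^2 .
\end{align}
Differentiation at fixed $c=(c_0,c_1)$ gives
\begin{align}
c^\top Q'Q^{-1}Q'c&=\frac{c_1^2}{J^2}+\frac{(f+v'c_1)^2}{Jv},
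&
c^\top Q''c&=\frac{2c_1^2}{J^2}+\frac{v''c_1^2}{J}.
\end{align}
Take $J$ so large that $\gamma\equiv|v''|-2/J$ is positive throughout $\overline\Omega$, and put $w^{(J)}\equiv v+(v')^2/\gamma$. Then
\begin{align}
J\,c^\top(Q'Q^{-1}Q'-Q'')c
=\frac{(f+v'c_1)^2}{v}+\gamma c_1^2+\frac{c_1^2}{J}
\ge\frac{f^2}{w^{(J)}}+\frac{c_1^2}J
\ge\frac{c^\top Qc}{w^{(J)}},
\label{key}
\end{align}
by the Cauchy-Schwarz inequality and $v\le w^{(J)}$. The operator $-(Q^{-1}Q')'$ is additive under tensor products. Hence $K_i\equiv Q_i^{\otimes J}$ satisfies Eq.~(\ref{curv}) with $w_i^{(J)}$.

The space on which $\bigotimes_iK_i$ acts is the space of polynomials that are affine in each $N_{ij}$ separately. By independence, their second-moment matrix at $\lambda$ is the tensor product of the individual second-moment matrices, so it is at most $\bigotimes_iK_i(\lambda_i)$. The constant polynomial $\mathbf 1$ has norm one in the latter form for every $\lambda$. Apply Lemma~\ref{mbl} to $F=\varphi\mathbf 1$. The minimizing $c$ is a polynomial estimator whose error is at most $\expect\sum_iw_i^{(J)}(\partial_i\varphi)^2$. Now let $J\to\infty$.
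\end{proof}

To apply this inequality to a rough functional, I use a chaining argument of the kind that relates Haj\l{}asz gradients to upper gradients \cite{shan}.

\begin{lemma}
\label{smooth}
Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex, with a Riemannian metric $g$ that is smooth on $\overline\Omega$. Let $f$ and $h\ge0$ be bounded Borel functions such that $|f(x)-f(y)|\le h(x)+h(y)$ whenever the distance between $x$ and $y$ is at most one. Then there is a Lipschitz function $\varphi$ with $|\varphi-f|\le h$ everywhere and $|\nabla\varphi|_g\le8h$ almost everywhere.
\end{lemma}

\begin{proof}
For every polygonal path $\Gamma$ from $y$ to $x$,
\begin{align}
|f(x)-f(y)|\le h(x)+h(y)+8\int_\Gamma h\,ds.
\label{chain}
\end{align}
This is clear if the length is at most one. Otherwise, cut $\Gamma$ into arcs with lengths in $[1/4,1/2]$, and choose on each arc a point where $h$ is at most four times its integral over the arc. Consecutive points are within distance one, and summing the hypothesis along them gives Eq.~(\ref{chain}).

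Define $\varphi(x)\equiv\inf_{y,\Gamma}[f(y)+h(y)+8\int_\Gamma h\,ds]$. Equation~(\ref{chain}) and the choice $y=x$ show that $|\varphi-f|\le h$. Also $|\varphi(x)-\varphi(x')|\le8\int_{[x,x']}h\,ds$, so $\varphi$ is Lipschitz. Lebesgue's differentiation theorem along lines, in a countable dense set of directions, gives the gradient bound.
\end{proof}

I next pass from densities to finitely many counts. Take refining finite partitions of the sample space, indexed by $k$, that generate its $\sigma$-algebra. Let $S_1,\dots,S_d$ be the cells of the $k$th partition with $\mu_i\equiv\mu(S_i)>0$. With $\eta\equiv1/(kd)$ and independent uniform variables $U_i$ on $(0,1)$, put
\begin{align}
\Lambda_i\equiv n\int_{S_i}X\,d\mu+\eta(1+U_i).
\end{align}
The vector $\Lambda$ has a log-concave density on $\Omega\equiv(\eta,n+2\eta)^d$. For $\lambda\in\Omega$, let $\theta_\lambda$ be the step function equal to $\lambda_i/(n\mu_i)$ on $S_i$. By martingale convergence,
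\begin{align}
\norm{\theta_\Lambda-X}_1\to0\quad\text{as }k\to\infty.
\label{conv}
\end{align}

The counts $N$ of Lemma~\ref{poisson} can be generated from a sample whose size is Poisson with mean $n$, by counting the points in each cell and adding independent noise. That size is at most $n$ with probability at least $1/2$, so any estimator of $\beta(X)$ based on $N$ has error at least $\mathsf E/2$. Thus, for every Lipschitz $\varphi$,
\begin{align}
\sqrt{\mathsf E/2}\le\norm{\beta(X)-\varphi(\Lambda)}+\sqrt{\mmse(\varphi(\Lambda)|N)}.
\label{depoisson}
\end{align}

\begin{lemma}
\label{clip}
Let $0<a\le b$, $[\theta]\equiv\min\{\max\{\theta,a\},b\}$, and $L\equiv2+\ln(b/a)$. If $\pi$ is log-concave, $\beta$ is bounded, and $\norm{X-[X]}_1\le1/(16n)$ almost surely, then $\mathsf E\le4000L\,\mathsf M$.
\end{lemma}

\begin{proof}
In Lemma~\ref{poisson} choose
\begin{align}
v_i(\lambda)&=\lambda(1+r),&r&\equiv(nb\mu_i/\lambda)^{1/L}.
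\end{align}
With $z\equiv(1-1/L)r$, one finds $w_i=\lambda[1+r+L(1+z)^2/z]$. On the interval $[na\mu_i,nb\mu_i]$, one has $1\le r\le e$ and $1/2\le z\le e$, so $w_i\le7L\lambda$ there. Give $\Omega$ the metric $ds^2=28L\sum_id\lambda_i^2/w_i(\lambda_i)$. The squared Hellinger line element of $[\theta_\lambda]$ is $\sum_id\lambda_i^2/(4n\lambda_i)$, summed over the coordinates that lie in their intervals. It is at most $ds^2/(16n)$. Hence
\begin{align}
H([\theta_\lambda],[\theta_{\lambda'}])\le\frac1{4\sqrt n}
\quad\text{if $\lambda$ and $\lambda'$ are within distance one.}
\label{near}
\end{align}

Let $|\beta|\le B$ and let $h$ be admissible. Truncation allows me to assume $h\le2B$. Fix a regular conditional law of $X$ given $\Lambda=\lambda$, and let $\beta_k(\lambda)$ and $h_k(\lambda)$ be the conditional means of $\beta(X)$ and $h(X)$. Equation~(\ref{conv}) and the density of bounded continuous functions in $L^2(\pi)$ imply that $\beta_k(\Lambda)\to\beta(X)$ and $h_k(\Lambda)\to h(X)$ in mean square.

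Fix $\epsilon>0$. Call $\lambda$ good if the event
\begin{align}
H([\theta_\lambda],X)&\le\frac1{3\sqrt n},
&|\beta(X)-\beta_k(\lambda)|&\le\epsilon,
&|h(X)-h_k(\lambda)|&\le\epsilon
\label{good}
\end{align}
has positive conditional probability. Since $H([\theta_\Lambda],X)^2\le\norm{\theta_\Lambda-X}_1+1/(16n)$, the probability that $\Lambda$ is good tends to one. Put $\tilde h\equiv h_k+2\epsilon$ at good points and $\tilde h\equiv2B$ elsewhere.

Suppose that $\lambda$ and $\lambda'$ are good and within distance one. Choose densities that satisfy Eq.~(\ref{good}) for each of them. By Eq.~(\ref{near}), their Hellinger distance is at most $11/(12\sqrt n)$, so Eq.~(\ref{adm}) gives
\begin{align}
|\beta_k(\lambda)-\beta_k(\lambda')|\le\tilde h(\lambda)+\tilde h(\lambda').
\end{align}
The same inequality is trivial if either point is not good. Lemma~\ref{smooth} therefore supplies $\varphi$ with $|\varphi-\beta_k|\le\tilde h$ and $\sum_iw_i(\partial_i\varphi)^2\le1792L\tilde h^2$ almost everywhere. Lemma~\ref{poisson} and Eq.~(\ref{depoisson}) yield
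\begin{align}
\sqrt{\mathsf E/2}\le\norm{\beta(X)-\beta_k(\Lambda)}+(1+\sqrt{1792L})\norm{\tilde h(\Lambda)}.
\end{align}
Let $k\to\infty$ and then $\epsilon\to0$, and note that $2(1+\sqrt{1792L})^2\le4000L$.
\end{proof}

One more standard fact is needed. A nonnegative log-concave variable $\xi$ with mean $m>0$ has a log-concave survival function, so it lies below the exponential variable of mean $m$ in the convex order \cite{bp}. In particular,
\begin{align}
\expect\xi^2&\le2m^2,&\expect(\xi-b)_+&\le me^{-b/m}\quad(b\ge0).
\label{tail}
\end{align}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\pi$ has an atom, all its one-dimensional marginals are point masses. Then $\pi$ is a point mass and $\mathsf M=\mathsf Z=\mathsf E=0$. Otherwise Lemma~\ref{flock} applies, and only the upper bounds on $\mathsf E$ remain. Truncating $\beta$ preserves admissibility, and the truncations converge in mean square. I may therefore assume that $\beta$ and the admissible function $h$ are bounded. The case $a\le X\le b$ is then Lemma~\ref{clip}.

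In the general case, replace $\mu$ by the average of $\mu$ and the prior mean distribution. This changes none of the quantities in Eq.~(\ref{sandwich}), and every cell average of $X$ now has mean at most $2$. Set $b\equiv32n$ and $a\equiv1/b$, and consider the closed convex set
\begin{align}
\Theta_0\equiv\Big\{\theta:\int(\theta-b)_+\,d\mu\le\frac1{32n}\Big\}.
\end{align}
Equation~(\ref{tail}), applied to the cell averages, and Fatou's lemma give $\expect\int(X-b)_+d\mu\le2e^{-16n}$. By Markov's inequality,
\begin{align}
\pi(\Theta_0^c)\le64ne^{-16n}\le16^{-4n}.
\label{rare}
\end{align}
The prior conditioned on $\Theta_0$ satisfies the hypotheses of Lemma~\ref{clip}. Let $\check\beta$ be a bounded version of its posterior mean, and let $r(\theta)$ be the root-mean-square error of $\check\beta$ under $P_\theta$. With norms taken under $\pi$,
\begin{align}
\norm{r1_{\Theta_0}}^2\le4000L\norm h^2,\qquad L=2+2\ln(32n).
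\label{inside}
\end{align}

Although $\Theta_0^c$ is rare, $\beta$ may be very large on it, so its contribution needs a separate argument. Put $s\equiv1/(4n)$. If $\theta'=(1-s)\theta+s\phi$ with $\theta,\phi\in\Theta$, then $H(\theta,\theta')^2\le2s<1/n$ and $P_\theta\le(1-s)^{-n}P_{\theta'}\le\frac43P_{\theta'}$. Consequently,
\begin{align}
r(\theta)-h(\theta)\le2r(\theta')+h(\theta').
\end{align}
For $A_t\equiv\{r-h>t\}\cap\Theta_0^c$, this means $(1-s)A_t+s\Theta\subset\{2r+h>t\}$. Inner regularity and Eqs.~(\ref{lc}) and (\ref{rare}) imply
\begin{align}
\pi(A_t)=\pi(A_t)^s\pi(A_t)^{1-s}\le\frac1{16}\pi(2r+h>t).
\end{align}
Integration against $2t\,dt$ gives $\norm{(r-h)_+1_{\Theta_0^c}}\le\norm{2r+h}/4$. Hence $\norm r\le\norm{r1_{\Theta_0}}+\frac12\norm r+\frac54\norm h$. Since $r$ is bounded,
\begin{align}
\sqrt{\mathsf E}\le\norm r\le2\norm{r1_{\Theta_0}}+\tfrac52\norm h,
\end{align}
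and Eq.~(\ref{inside}) completes the proof.
\end{proof}

For Lipschitz functionals, a different choice of $v_i$ gives the parametric rate with no logarithm and no bounds on the densities.

\begin{theorem}
\label{lip}
If $\pi$ is log-concave and $|\beta(\theta)-\beta(\phi)|\le\frac12\norm{\theta-\phi}_1$ for all $\theta,\phi\in\Theta$, then $\mathsf E\le6/n$.
\end{theorem}

\begin{proof}
Extend $\beta$ to $L^1(\mu)$ with the same Lipschitz constant, and put $\varphi(\lambda)\equiv\beta(\theta_\lambda)$. Then $|\partial_i\varphi|\le1/(2n)$. With $m_i\equiv\expect\Lambda_i$, choose
\begin{align}
v_i(\lambda)&=\lambda+2\sqrt{m_i\lambda},
&\text{so that}\quad
w_i(\lambda)&=4\sqrt{m_i\lambda}+5\lambda+\frac{2\lambda^{3/2}}{\sqrt{m_i}}.
\label{sqrtweight}
\end{align}
Equation~(\ref{tail}) gives $\expect w_i(\Lambda_i)\le(9+2\sqrt2)m_i\le12m_i$, and $\sum_im_i\le n+2/k$. By Lemma~\ref{poisson}, $\mmse(\varphi(\Lambda)|N)\le3(n+2/k)/n^2$. Let $k\to\infty$ in Eq.~(\ref{depoisson}), using Eq.~(\ref{conv}) and bounded convergence.
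\end{proof}

\begin{remark}
Theorem~\ref{lip} is optimal up to its constant. The bias of a coin with a uniform prior has $\mathsf E=1/[6(n+2)]$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{main} uses only flocks that preserve the prior and move each point by less than $n^{-1/2}$ in Hellinger distance. Under the hypotheses of the theorem, no lower bound on $\mathsf E$, including one based on composite or multiple hypotheses, can improve on these flocks by more than a factor $C\ln(n+1)$.
\end{remark}

\begin{remark}
The estimator depends on the prior, and no claim is made about the cost of computing it.
\end{remark}

\section{Quantum models}

Now let $X$ be a density matrix on $\mathbb C^d$, and let $\mathsf E$ be the infimum of the error over all joint measurements of $X^{\otimes n}$. Define $\mathsf Z$ by Eq.~(\ref{Z}), with $\Pi$ minimized over measurements as well. The inequality $\mathsf E\ge\mathsf Z$ continues to hold \cite{qzzb,tsang}.

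\begin{theorem}
\label{quantum}
Let $\pi$ be a log-concave prior on the density matrices on $\mathbb C^d$. The following hold with $C$ independent of $d$ and $n$.

(i) If $|\beta(\rho)-\beta(\rho')|\le\frac12\norm{\rho-\rho'}_1$ for all states, then $\mathsf E\le C\ln(n+1)/n$.

(ii) If $a\sigma\le X\le b\sigma$ almost surely, for a fixed state $\sigma$ and $0<a\le b$, then $\mathsf E\le C(b/a)\mathsf Z$ for every square-integrable $\beta$.
\end{theorem}

A point-mass prior is trivial and is excluded below. For part (i), put $\sigma\equiv\expect X$. In both parts, restriction to the support of $\sigma$ makes $\sigma$ invertible. Choose a basis $A_j$ of the Hermitian matrices that is orthonormal for $\operatorname{Re}\tr(\sigma AB)$, and introduce the coordinates $x_j(\rho)\equiv\tr(A_j\rho)$. For Hermitian $B$, the Euclidean length $|x(B)|$ is the supremum of $\tr(AB)$ over Hermitian $A$ with $\tr(\sigma A^2)\le1$. Taking $A=\operatorname{sgn}B$, and using the Cauchy-Schwarz inequality, gives respectively
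\begin{align}
\norm B_1&\le|x(B)|,&|x(\sigma^{1/2}B\sigma^{1/2})|^2&\le\tr(\sigma B^2).
\label{norms}
\end{align}

The first lemma replaces Hermite polynomials by quantum $U$-statistics \cite{gb}. Classical comparisons with the Gaussian channel through orthogonal polynomials appear in Ref.~\cite{kunisky}.

\begin{lemma}
\label{simulate}
Let a random state $\rho\le b\sigma$ be jointly distributed with a bounded real variable $T$. Let $W=x(\rho)+\tau\xi$, where $\tau^2=2b/n$ and $\xi$ is an independent standard Gaussian vector. The infimum of the mean-square error for estimating $T$ from $\rho^{\otimes n}$ is at most $2\mmse(T|W)$.
\end{lemma}

\begin{proof}
Take a Poisson number $\nu$ of copies, with mean $n$, and compare the generating functions
\begin{align}
\delta_t&\equiv e^{t\cdot W-\tau^2|t|^2/2},&O_t&\equiv(I+t\cdot A/n)^{\otimes\nu}.
\end{align}
Given $\rho$, both have mean $e^{t\cdot x}$, where $x=x(\rho)$. The products $\delta_t\delta_u$ and $O_tO_u$ have mean $\exp(t\cdot x+u\cdot x+t^\top Su)$, with $S=\tau^2I$ for the former and $S_{jl}=\tr(\rho A_jA_l)/n$ for the latter.

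For a real polynomial $p$, apply $p(\partial_t)$ at $t=0$. This produces a polynomial $\delta(W)$ and a Hermitian observable $O$. Both have mean $p(x)$, and their second moments are
\begin{align}
\sum_{k\ge0}\frac1{k!}\ip{\nabla^kp(x)}{S^{\otimes k}\nabla^kp(x)}
\end{align}
with the respective matrices $S$. The matrix $[\tr(\sigma A_jA_l)]$ and its transpose are positive semidefinite and sum to $2I$. Hence $0\le[\tr(\rho A_jA_l)]/n\le\tau^2I$, and measuring $O$ gives an error no larger than that of $\delta(W)$.

Every polynomial $\delta$ arises in this way. Polynomials are dense in $L^2$ of the law of $W$, which has exponential moments. Finally, $\Pr(\nu\le n)\ge1/2$, so some fixed number of copies, at most $n$, gives at most twice the error.
\end{proof}

The second lemma shows that a log-concave random state is nearly dominated by its mean. It relies on the Kannan-Lov\'asz-Simonovits inequality \cite[Theorem~1.1]{bkl}: there is a universal $\kappa\ge1$ such that $\operatorname{Var}f(\xi)\le\kappa\expect|\nabla f(\xi)|^2$ for every isotropic log-concave vector $\xi$ and every locally Lipschitz square-integrable $f$. Poincar\'e inequalities are known to give trace moment bounds for random matrices \cite{ht}. Here a bound in every vector state is needed.

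\begin{lemma}
\label{moments}
Let $X$ be a log-concave random state with invertible mean $\sigma$, and put $\Delta\equiv\sigma^{-1/2}X\sigma^{-1/2}-I$. There is a universal $C_1$ such that $\expect\Delta^{2q}\le(C_1q)^{2q}I$ for all integers $q\ge1$.
\end{lemma}

\begin{proof}
Write $\Delta=\sum_j\xi_jE_j$, with $\xi$ isotropic and log-concave and $E_j$ Hermitian. Let $s$ be the largest eigenvalue of $\expect\Delta^2=\sum_jE_j^2$. Let $\ell_q$ be the supremum of $(\expect|F|^2)^{1/2}$ over all vectors
\begin{align}
F=R_0\Delta R_1\Delta\cdots\Delta R_qu .
\end{align}
Here $u$ is a fixed unit vector, each of the $q$ factors $\Delta$ may be tensored with an identity of any finite size, and the $R_i$ are fixed contractions of compatible sizes. Thus $\ell_0=1$.

The Cauchy-Schwarz inequality, with the first $\Delta$ moved onto a test vector, gives $|\expect F|\le\sqrt s\,\ell_{q-1}$. The gradient $\sum_j\partial_jF\otimes e_j$ is a sum of $q$ terms. In each term, one $\Delta$ is replaced by the fixed map $y\mapsto\sum_jE_jy\otimes e_j$, which has norm $\sqrt s$, and the factors to its left are tensored with an identity. Each term therefore has root-mean-square at most $\sqrt s\,\ell_{q-1}$. The Poincar\'e inequality, applied to the real components of $F$, gives
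\begin{align}
\ell_q&\le(1+q\sqrt\kappa)\sqrt s\,\ell_{q-1},&\text{so}\quad\ell_q&\le q!\,(2\sqrt{\kappa s})^q .
\label{words}
\end{align}

To bound $s$, let $\zeta$ be the outcome of measuring $\Delta$ in a top eigenvector of $\expect\Delta^2$, with $X$ also random. Then $\expect\zeta^2=s$. Since $\zeta\ge-1$ and $\expect\zeta=0$, one has $\expect|\zeta|\le2$. H\"older's inequality and Eq.~(\ref{words}) give
\begin{align}
s^3\le(\expect|\zeta|)^2\expect\zeta^4\le4\ell_2^2\le256\kappa^2s^2 .
\end{align}
Hence $s\le256\kappa^2$. The lemma follows from $\expect\Delta^{2q}\le\ell_q^2I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quantum}]
For $W=x(X)+\tau\xi$, the posterior is $\tau^{-2}$-strongly log-concave on the affine hull of its support. The Brascamp-Lieb inequality \cite{bl} gives, for Lipschitz $\varphi$,
\begin{align}
\mmse(\varphi(x(X))|W)\le\tau^2\expect|\nabla\varphi|^2 .
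\label{gauss}
\end{align}

(i) After adding a constant, $\beta$ takes values in $[0,1]$. For $b>0$, put $B\equiv(\Delta-bI)_+$ and $c\equiv\tr(\sigma B)\in[0,1]$, and define
\begin{align}
\rho\equiv X-\sigma^{1/2}(B-cI)\sigma^{1/2}.
\end{align}
This is a state, and $\rho\le(b+2)\sigma$. Equation~(\ref{norms}) and Lemma~\ref{moments} give
\begin{align}
\expect|x(X)-x(\rho)|^2\le\expect\tr(\sigma B^2)\le b^2(C_1q/b)^{2q}.
\end{align}
Choose $b=eC_1q$, with $q$ an integer of order $\ln(n+1)$ large enough to make the right-hand side at most $n^{-4}$.

Set $\tau^2=2(b+2)/n$. By Eqs.~(\ref{norms}) and (\ref{gauss}), some $[0,1]$-valued estimator of $\beta(X)$ from $x(X)+\tau\xi$ has error at most $\tau^2/4$. Feeding it $x(\rho)+\tau\xi$ instead changes the error by at most the mean total variation distance between the two Gaussians, which is at most $n^{-2}/\tau\le1/n$. By Lemma~\ref{simulate}, the infimum of the error for estimating $\beta(X)$ from $\rho^{\otimes n}$ is at most $\tau^2/2+2/n$. Clip the estimate to $[0,1]$ and apply the same measurement to $X^{\otimes n}$. This adds at most $n\expect\norm{X-\rho}_1\le1/n$. Thus $\mathsf E\le(b+5)/n$.

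(ii) Replace $H$ by the Bures distance. Lemma~\ref{flock} holds with the same proof, because fidelity is multiplicative and bounds the trace distance in the same way as the classical affinity \cite{fvdg}. As before, assume that $\beta$ and an admissible $h$ are bounded.

Along a segment with direction $B$ in the support of $\pi$, the Helstrom information at $\rho$ is $\sup_A[\tr(AB)]^2/\tr(\rho A^2)\le|x(B)|^2/a$. The Bures metric is one quarter of this information \cite{bc}, so $H(\rho,\rho')^2\le|x(\rho)-x(\rho')|^2/(4a)$. Lemma~\ref{smooth} therefore applies on the relative interior of the support, with $ds^2=(n/a)|dx|^2$. It gives $\varphi$ with $|\varphi-\beta|\le h$ and $|\nabla\varphi|^2\le64nh^2/a$. Equation~(\ref{gauss}) and Lemma~\ref{simulate} yield $\mathsf E\le2(1+\sqrt{128b/a})^2\,\mathsf M$, and Lemma~\ref{flock} finishes the proof.
\end{proof}

\section{Examples}

\begin{example}
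Let $X=1+\sum_{j\ge1}U_j\psi_j$, where the $U_j$ are independent and uniform on $[-1,1]$, $\int\psi_j\,d\mu=0$, and $\sum_j|\psi_j|\le1/2$ pointwise. Suitably scaled wavelet priors on H\"older densities have this form. The prior is log-concave and $b/a=3$. For this infinite-dimensional model, Theorem~\ref{main} gives $\mathsf Z\le\mathsf E\le C\mathsf Z$ for all square-integrable functionals and all $n$.
\end{example}

\begin{example}
Let $\beta$ be the indicator of any Borel set $A\subset\Theta$. Let $\partial_nA$ be the set of points of $A$ at Hellinger distance less than $n^{-1/2}$ from $A^c$. Its indicator is admissible, and the minimum probability of misjudging whether $X\in A$ is at most $2\mathsf E$. Under any log-concave prior, this probability is therefore at most $C\ln(n+1)\,\pi(\partial_nA)$, however complicated $A$ may be.
\end{example}

\begin{example}
Take the uniform prior on any convex set of distributions on $d$ letters, and let $\beta$ be the total variation distance to any nonempty family of distributions. By Theorem~\ref{lip} and Markov's inequality, a single estimator has mean-square error at most $600/n$ on $99\%$ of the volume of the set. Likewise, under any log-concave prior on bipartite quantum states, the trace distance to the separable states can be estimated with root-mean-square error $\epsilon\le1/2$ from $O(\epsilon^{-2}\ln(1/\epsilon))$ copies. The same holds for the distance to the maximally mixed state, for which the number of copies must grow at least linearly with $d$ in the worst case \cite{ow}.
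\end{example}

\begin{example}
Log-concavity cannot be dropped, as the standard construction for uniformity testing shows \cite{paninski}. With probability $1/2$ let $X$ be uniform on $d$ letters, and otherwise let it be uniform on a random half of them. The distance $\beta(X)$ to uniformity equals $0$ or $1/2$. For fixed $n$ and $d\to\infty$, repeated letters become rare, the two cases become indistinguishable, and $\mathsf E\to1/16$. Yet every pair in the support with different values of $\beta$ has $\Pi=2^{-n-1}$, so $\mathsf Z\le2^{-n}/16$.
\end{example}

\section{Geometric picture}

Lemma~\ref{flock} describes what happens when no large flock exists. One can then remove a set of small prior mass so that $\beta$ varies little between any two remaining points within Hellinger distance $n^{-1/2}$. This is only a local statement. The last example shows that good estimates for separate neighborhoods need not combine into one estimator.

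Curvature is what allows them to combine. Attach to each $\lambda$ the space of polynomial estimators, with the second moment at $\lambda$ as its metric. The function $\varphi(\lambda)\mathbf 1$ picks a perfect estimator at each point, whereas a legitimate estimator must be the same at all points. Lemma~\ref{mbl} says that, if the curvature is positive, a slowly varying choice is close to a constant one. The true metric corresponds to $v(\lambda)=\lambda$. For large $J$, the curvature in Eq.~(\ref{key}) then degenerates in the direction $f=-c_1$, which represents the event that a letter is never observed. Enlarging the variance to a strictly concave function removes the degeneracy.

This picture also locates the logarithm. If $v\ge\lambda$ is strictly concave on $(0,\infty)$, then $0<1/v'\le1$ and $(1/v')'\ge1/w$. A bound $w\le L\lambda$ on an interval $[\lambda_0,\lambda_1]$ thus forces $L\ge\ln(\lambda_1/\lambda_0)$, so a better choice of $v$ in Lemma~\ref{clip} cannot remove it. I do not know whether the factor $\ln(n+1)$ in Theorem~\ref{main} or Theorem~\ref{quantum}(i) is necessary, nor whether Theorem~\ref{main} extends to all log-concave priors on quantum states.

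\end{document}
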